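\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{hyperref}

\newcommand{\ff}{\mathfrak{F}}
\newcommand{\ffh}{\widehat{\ff}}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\by}{\mathbf{Y}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dis}{\operatorname{dis}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A min--max proof of the stability of motivic clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
M\'emoli and Pinto proved that every vertex preserving endofunctor of directed graphs, other than the discrete one, induces a stable transformation of networks. We derive this theorem from a single min--max formula for the output weights.
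\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A clustering method is stable when it sends nearby datasets to nearby outputs. For single linkage clustering of finite metric spaces, this property was established in~\cite{CM10}. It was extended in~\cite{CMRS13} to several methods for asymmetric networks. In these cases the output can be written using a minimum, over chains of points, of the largest weight along the chain. Methods in which chains give way to other shapes, called \textit{representers} or \textit{motifs}, were studied in~\cite{CM13, CMRS16}, and their relation to stability is examined in~\cite{CMS21}.

In~\cite{MP} (see also the thesis~\cite{Pinto}), M\'emoli and Pinto start from an arbitrary vertex preserving endofunctor $\ff$ of directed graphs. By applying it at every threshold of a network $\bx$ they obtain a new network $\ffh(\bx)$. Their paper culminates in the stability theorem~\cite[Theorem 7.22]{MP}: unless $\ff$ is the discrete functor,
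\[
d_\net\big(\ffh(\bx), \ffh(\by)\big) \leq d_\net(\bx, \by)
\]
for all networks $\bx$ and $\by$. For every two elements of a correspondence, their proof chooses a map in each direction and shows that these maps send threshold graphs to threshold graphs, up to a shift. Finiteness of the output comes from two earlier results on complete graphs~\cite[Proposition 3.10 and Corollary 3.11]{MP}. A further argument is required when the two elements share a coordinate, since one of the maps then fails to exist (Remark~\ref{rem: shared}).

We give a proof which needs none of these steps. We observe that every weight of $\ffh(\bx)$, on or off the diagonal, is a minimum of maxima of weights of $\bx$. Given a correspondence, the minima for $\bx$ and for $\by$ can be taken over \emph{the same set}, and the theorem follows by comparing them term by term. The hypothesis on $\ff$ serves only to make this set non-empty.

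The ingredients have precedents. The formula generalizes the chain formulas of~\cite{CM10, CMRS13}, and its proof adapts the pointed representability argument of~\cite[Theorem 5.8]{MP}. Lifting tuples of points to a correspondence is how one proves the stability of motif sets~\cite{ChM}. What we add is the use of motifs with two \emph{distinct} base points even on the diagonal, which makes the term by term comparison possible. No result from the literature is used in our proofs.

\subsection*{Structure of the paper.} Section~\ref{sec: background} recalls the definitions. Section~\ref{sec: motifs} proves the formula, and Section~\ref{sec: stability} deduces stability from it. Section~\ref{sec: clustering} is independent of these two, and shortens the proof of the other principal result of~\cite{MP} on hierarchical clustering: the extremality of reciprocal and non-reciprocal clustering.

\section{Background and notation} \label{sec: background}

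All definitions in this section are those of~\cite{MP}.

A \textit{graph} $G = (V_G, E_G)$ consists of a finite set of vertices $V_G$ and a set of \textit{arrows} $E_G \subseteq V_G \times V_G$ containing every loop $(v, v)$. A \textit{graph map} $\phi\colon G \to G'$ is a function $V_G \to V_{G'}$ taking arrows to arrows. In particular, constant functions are graph maps.

A (vertex preserving) \textit{endofunctor} $\ff$ assigns to each graph $G$ a graph $\ff(G)$ on the same vertices, in such a way that every graph map $G \to G'$ is also a graph map $\ff(G) \to \ff(G')$. We refer to this last property as \textit{functoriality}. The \textit{discrete} endofunctor $\ff^\mathrm{disc}$ is the one whose outputs have no arrows other than loops.

A \textit{network} $\bx = (X, w_X)$ is a non-empty finite set $X$ together with an arbitrary function $w_X\colon X \times X \to \R$. For $\epsilon \in \R$, the \textit{threshold graph} $\bx_\epsilon$ has as vertices the points $x$ with $w_X(x, x) \leq \epsilon$, and as arrows the pairs $(x, x')$ of such points with $w_X(x, x') \leq \epsilon$. Given an endofunctor $\ff$, we set $\ffh(\bx) \coloneqq (X, w_X^\ff)$, where
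\[
w_X^\ff(x, x') \coloneqq \min \{ \epsilon \in \R \; | \; (x, x') \text{ is an arrow of } \ff(\bx_\epsilon) \}
\]
and $\min \emptyset = +\infty$.

A \textit{correspondence} between networks $\bx$ and $\by = (Y, w_Y)$ is a set $R \subseteq X \times Y$ which projects onto both $X$ and $Y$. Its \textit{distortion}, and the \textit{network distance}, are
\[
\dis(R; \bx, \by) \coloneqq \max_{(x, y), (x', y') \in R} \big| w_X(x, x') - w_Y(y, y') \big|,
\qquad
d_\net(\bx, \by) \coloneqq \frac{1}{2} \min_R \dis(R; \bx, \by).
\]

\section{Motifs and the min--max formula} \label{sec: motifs}

\begin{definition}
A \textit{motif} of an endofunctor $\ff$ is a graph $\omega$ with vertex set $\{1, \ldots, n\}$, for some $n = |\omega| \geq 2$, such that $(1, 2)$ is an arrow of $\ff(\omega)$. We write $\Omega_\ff$ for the set of all motifs of $\ff$.
\end{definition}

\begin{proposition} \label{prop: formula}
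Let $\ff \neq \ff^\mathrm{disc}$ be an endofunctor and let $\bx$ be a network. For all $x_1, x_2 \in X$, equal or not, $w_X^\ff(x_1, x_2)$ is finite and
\begin{equation} \label{eq: formula}
w_X^\ff(x_1, x_2) = \min_{\substack{\omega \in \Omega_\ff \\ x_3, \ldots, x_{|\omega|} \in X}} \; \max_{(i, j) \in E_\omega} w_X(x_i, x_j).
\end{equation}
\end{proposition}

\begin{proof}
We first check that, for any graph $G$,
\begin{equation} \label{eq: arrows}
(v_1, v_2) \in E_{\ff(G)}
\; \Leftrightarrow \;
\text{some graph map $\omega \to G$ with $\omega \in \Omega_\ff$ sends $(1, 2)$ to $(v_1, v_2)$.}
\end{equation}
The implication ($\Leftarrow$) is functoriality. For ($\Rightarrow$), if $v_1 \neq v_2$, list the vertices of $G$ as $v_1, v_2, \ldots, v_n$ and relabel $v_i$ as $i$. This gives an isomorphic copy $\omega$ of $G$, which is a motif by functoriality, and $i \mapsto v_i$ is the required map. Since $\ff \neq \ff^\mathrm{disc}$, this case occurs for at least one graph, so $\Omega_\ff \neq \emptyset$. If $v_1 = v_2$, take any motif and the constant map.

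Now $i \mapsto x_i$ is a graph map $\omega \to \bx_\epsilon$ exactly when $\max_{(i, j) \in E_\omega} w_X(x_i, x_j) \leq \epsilon$; the loops of $\omega$ account for the requirement that each $x_i$ be a vertex of $\bx_\epsilon$. Hence, by~\eqref{eq: arrows}, $(x_1, x_2)$ is an arrow of $\ff(\bx_\epsilon)$ exactly when one of the maxima in~\eqref{eq: formula} is at most $\epsilon$. These maxima form a non-empty subset of the finite set $w_X(X \times X)$, so the least such $\epsilon$ is the least of them.
\end{proof}

\begin{remark}
In the language of~\cite{MP}, the equivalence~\eqref{eq: arrows} shows that $\ff$ is pointed represented by the triples $(\omega, 1, 2)$ with $\omega \in \Omega_\ff$. The family in~\cite[Theorem 5.8]{MP} also contains triples whose two base points coincide. These can be used only when $x_1 = x_2$. Because we leave them out, the index set in~\eqref{eq: formula} does not depend on $x_1$ and $x_2$.
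\end{remark}

\section{Stability} \label{sec: stability}

\begin{theorem}[Stability, {\cite[Theorem 7.22]{MP}}] \label{theo: stability}
For every endofunctor $\ff \neq \ff^\mathrm{disc}$ and all networks $\bx$ and $\by$,
\[
d_\net\big(\ffh(\bx), \ffh(\by)\big) \leq d_\net(\bx, \by).
\]
\end{theorem}

\begin{proof}
Let $R$ be a correspondence and let $(x_1, y_1), (x_2, y_2) \in R$. Since $R$ projects onto $X$ and onto $Y$, formula~\eqref{eq: formula} gives
\[
w_X^\ff(x_1, x_2) = \min \max_{(i, j) \in E_\omega} w_X(x_i, x_j),
\qquad
w_Y^\ff(y_1, y_2) = \min \max_{(i, j) \in E_\omega} w_Y(y_i, y_j),
\]
where both minima run over all $\omega \in \Omega_\ff$ and all $(x_3, y_3), \ldots, (x_{|\omega|}, y_{|\omega|}) \in R$. The terms $w_X(x_i, x_j)$ and $w_Y(y_i, y_j)$ differ by at most $\dis(R; \bx, \by)$, hence so do their maxima, and so do the minima of these. Thus $\dis\big(R; \ffh(\bx), \ffh(\by)\big) \leq \dis(R; \bx, \by)$, and we minimize over $R$.
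\end{proof}

\begin{remark} \label{rem: shared}
The proof in~\cite{MP} chooses a function $\phi\colon X \to Y$ with $\phi(x_1) = y_1$ and $\phi(x_2) = y_2$. There is no such function if $x_1 = x_2$ and $y_1 \neq y_2$, and every correspondence contains two such pairs when $|X| < |Y|$. That proof can be completed by treating this case separately, using the fact that $\ff$ fixes the complete graph on two vertices. In the proof above this case plays no special role.
\end{remark}

\begin{remark}
The \textit{extended networks} of~\cite{MP} may have the weight $+\infty$ off the diagonal. Formula~\eqref{eq: formula} holds for them with the same proof, although its value may now be $+\infty$. Theorem~\ref{theo: stability} and its proof also carry over, provided that we read $|a - b|$ as $0$ when both $a$ and $b$ are infinite, and as $+\infty$ when only one of them is.
\end{remark}

\section{Clustering functors} \label{sec: clustering}

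An endofunctor $\ff$ is a \textit{clustering functor} if $E_{\ff(G)}$ is an equivalence relation for every $G$. We write $\ff_1 \leq \ff_2$ if $E_{\ff_1(G)} \subseteq E_{\ff_2(G)}$ for every $G$. A vertex $v'$ is \textit{reachable} from $v$ if some directed path, possibly of length zero, leads from $v$ to $v'$.

The \textit{reciprocal} functor $\ff^\mathrm{rec}$ joins two vertices of $G$ when they are connected by a path each of whose steps is an arrow of $G$ in both directions. The \textit{non-reciprocal} functor $\ff^\mathrm{nrec}$ joins them when they lie on a common closed directed walk, that is, when each is reachable from the other.

On the vertex set $\{1, 2\}$, let $D_2$ be the graph with loops only, let $L_2$ have the additional arrow $(1, 2)$, and let $K_2$ have all arrows. The \textit{axiom of value} of~\cite{MP} requires that $\ff(L_2) = D_2$ and $\ff(K_2) = K_2$.

\begin{theorem}[{\cite[Theorem 7.17]{MP}}] \label{theo: extremal}
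Every clustering functor $\ff$ which obeys the axiom of value satisfies
\[
\ff^\mathrm{rec} \leq \ff \leq \ff^\mathrm{nrec}.
\]
\end{theorem}

\begin{proof}
If $(v, v')$ and $(v', v)$ are arrows of $G$, then $1 \mapsto v$, $2 \mapsto v'$ is a graph map $K_2 \to G$. As $\ff(K_2) = K_2$, functoriality makes $(v, v')$ an arrow of $\ff(G)$. The first inequality follows by transitivity.

For the second, let $(v, v')$ be an arrow of $\ff(G)$. Send the vertices reachable from $v$ in $G$ to $2$, and all other vertices to $1$. No arrow of $G$ leaves the reachable set, so this is a graph map $G \to L_2$, and hence a graph map $\ff(G) \to D_2$. It therefore takes the same value at $v$ and $v'$, which means that $v'$ is reachable from $v$. By symmetry, $v$ is reachable from $v'$.
\end{proof}

\begin{remark}
The argument for the first inequality is that of~\cite{MP}. For the second, following~\cite{CMRS13}, that paper passes through an extended axiom of value, a topological ordering of acyclic graphs, and the quotient of $G$ by its strongly connected components~\cite[7.12--7.17]{MP}. One map to $L_2$ replaces all three. The device of cutting a graph into two blocks is not new: it is used to characterize directed single linkage in~\cite{CMRS13, CMRS14} and the transitive closure in~\cite[Proposition 3.12]{MP}.
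\end{remark}

\section{Discussion}

The set $\Omega_\ff$ is infinite, and formula~\eqref{eq: formula} is not meant as an algorithm. Its role is to show that all the transformations $\ffh$ with $\ff \neq \ff^\mathrm{disc}$ are stable for the same reason as single linkage: their weights are minima of maxima, with motifs in place of chains.

\begin{thebibliography}{9}

\bibitem{CM10}
G.~Carlsson and F.~M\'emoli, ``Characterization, stability and convergence of hierarchical clustering methods,'' \emph{J. Mach. Learn. Res.}, vol.~11, pp.~1425--1470, 2010.

\bibitem{CMRS13}
G.~Carlsson, F.~M\'emoli, A.~Ribeiro, and S.~Segarra, ``Axiomatic construction of hierarchical clustering in asymmetric networks,'' arXiv:1301.7724, 2013.

\bibitem{CM13}
G.~Carlsson and F.~M\'emoli, ``Classifying clustering schemes,'' \emph{Found. Comput. Math.}, vol.~13, pp.~221--252, 2013.

\bibitem{CMRS16}
G.~Carlsson, F.~M\'emoli, A.~Ribeiro, and S.~Segarra, ``Excisive hierarchical clustering methods for network data,'' arXiv:1607.06339, 2016.

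\bibitem{CMS21}
G.~Carlsson, F.~M\'emoli, and S.~Segarra, ``Robust hierarchical clustering for directed networks: an axiomatic approach,'' arXiv:2108.07247, 2021.

\bibitem{MP}
F.~M\'emoli and G.~V.~F. Pinto, ``Motivic clustering schemes for directed graphs,'' arXiv:2001.00278, 2020.

\bibitem{Pinto}
G.~V.~F. Pinto, ``Motivic constructions on graphs and networks with stability results,'' Ph.D. dissertation, Universidade Estadual Paulista, 2020.

\bibitem{ChM}
S.~Chowdhury and F.~M\'emoli, ``Distances and isomorphism between networks: stability and convergence of network invariants,'' arXiv:1708.04727, 2017.

\bibitem{CMRS14}
G.~Carlsson, F.~M\'emoli, A.~Ribeiro, and S.~Segarra, ``Hierarchical quasi-clustering methods for asymmetric networks,'' arXiv:1404.4655, 2014.

\end{thebibliography}

\end{document}
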